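\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}{\tilde n}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Optimal Dudley-Type Maximal Inequality and Phase Transitions for Heavy-Tailed Empirical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
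\maketitle

\begin{abstract}
Ding, Li and Xue recently bounded the expected supremum of an empirical process in terms of three inputs: an $L^{1+\kappa}(P)$ radius, the expected $L^{1+\kappa}(\PP_n)$ covering entropy, and the distribution of the envelope. This paper determines the best bound that these inputs allow. The bound is an explicit integral. For every sample size, radius, entropy profile and integrable envelope, some finite class attains it up to a factor depending only on $\kappa$. The result extends from $\kappa\le1$ to all $\kappa>0$, and our inequality implies theirs with a universal constant. For entropy of order $x^{-\gamma}$ and a Pareto envelope of index above $1+\kappa$, the improvement is a power of the sample size whenever $\kappa<1$ and $\gamma\ne1+\kappa$. For $\kappa<1$ and $\gamma>1+\kappa$ this is so even for bounded classes. The exact rate has up to three regimes. The same tools strengthen the second inequality of Ding, Li and Xue, which is based on weighted uniform entropy.
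\end{abstract}

\noindent\emph{MSC2020:} 60E15, 60G17, 62G20.\quad
\emph{Keywords:} maximal inequality, random entropy, heavy tails, non-Donsker classes.

\section{Introduction}\label{sec:intro}

The error of an empirical risk minimizer is usually controlled through the supremum of an empirical process indexed by a class of losses. That supremum can seldom be computed. What is typically available is a bound on the size of each loss, a covering number, and an envelope. A maximal inequality converts these into a bound on the supremum, and any slack in the conversion is passed on to the statistical guarantee.

The standard local inequalities \cite{GK,vdVW,CCK} work in $L^2$ and need a square-integrable envelope. Ding, Li and Xue \cite[Theorem 3.1]{DLX} removed this restriction. They measure the radius in $L^{1+\kappa}(P)$ and the entropy in $L^{1+\kappa}(\PP_n)$, where $0<\kappa\le1$, and they allow the entropy integral to diverge. Their applications include deep Huber regression, deep quantile regression and set-structured least squares.

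Their proof truncates the class at one level $M$ and uses $y^2\le M^{1-\kappa}|y|^{1+\kappa}$ at every link of a chain. Fine links are therefore charged as if they could be as tall as coarse ones. Moreover, the envelope enters only through its tail above $M$. This raises our first question:
\begin{center}
\it (Q1) Given the radius, the expected entropy and the law of the envelope, how large can the expected supremum really be?
\end{center}
For entropy of order $x^{-\gamma}$, the bound of \cite{DLX} changes form at $\gamma=1+\kappa$, where its entropy integral stops converging. An upper bound cannot tell whether the process itself changes there. Hence the second question:
\begin{center}
\it (Q2) Where are the phase transitions of the worst-case rate?
\end{center}

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{The Optimal Maximal Inequality.} Theorem~\ref{thm:upper} gives a new bound under the hypotheses of \cite[Theorem 3.1]{DLX}, and Corollary~\ref{cor:DLX} recovers that theorem from it. Theorem~\ref{thm:lower} gives a matching lower bound with no regularity condition on the entropy or the envelope. Together they answer (Q1). Both also cover $L^q(\PP_n)$ entropy for every $q\in(1,\infty)$, with the radius measured in either $L^q(P)$ or $L^2(P)$.

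\item \textbf{A Stronger Weighted Inequality.} Theorem~\ref{thm:weighted} implies \cite[Theorem 3.6]{DLX}. It needs the weighted entropy only on the sample, and it does not need convergent entropy integrals.

\item \textbf{Phase Transitions.} Theorem~\ref{thm:phase} answers (Q2) for polynomial entropy with a Pareto or bounded envelope. When $\kappa<1$ and the envelope is Pareto, there is no transition at $\gamma=1+\kappa$. That is instead the only value of $\gamma$ at which the earlier exponent is correct.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:overview} reviews earlier work and previews the answer. Section~\ref{sec:tools} states the inequalities and the lower bound. Section~\ref{sec:phase} computes the rates, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the supplement.

\subsection{Notations and Terminologies}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ and empirical measure $\PP_n$, and put $\|\PP_n-P\|_\Fcal=\sup_{f\in\Fcal}|\PP_nf-Pf|$. To avoid measurability questions, classes are countable. The covering number $\Ncal(x,\Fcal,d)$ uses closed balls centered in $\Fcal$. The letters $C,c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants unless a dependence is stated. Finally,
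\[
\varphi_b(y)=\min\{y^2/b^2,1\},\qquad \DD=\{2^j:j\in\mathbb Z\}.
\]

\section{Overview of Main Results}\label{sec:overview}

\subsection{Existing Maximal Inequalities}

Let $\Fcal$ have envelope $F$ and $L^{1+\kappa}(P)$ radius at most $\sigma$. Put $\sigma_0=\sigma\wedge\frac14$ and $H(x)=1\vee\EE\log(2\Ncal(x,\Fcal,L^{1+\kappa}(\PP_n)))$. Up to universal constants, and after dropping one nonnegative term, the right-hand side of \cite[Theorem 3.1]{DLX} optimized over $M$ is
\begin{equation}\label{eq:DLX}
\begin{aligned}
\Bcal=\inf_{M>0,\ 0<\epsilon<\sigma_0}\Bigl\{\epsilon
&+\sqrt{\frac{M^{1-\kappa}}{n}}\Bigl[\int_{\epsilon/8}^{\sigma_0/2}\sqrt{\frac{H(x)}{x^{1-\kappa}}}\dd x+\sqrt{\sigma^{1+\kappa}H(\sigma_0/4)}\Bigr]\\
&+\frac{MH(\sigma_0/4)}n+\EE[F\II(F>M)]\Bigr\}.
\end{aligned}
\end{equation}
This is the closest earlier result. It continues the work of Dudley \cite{Dudley} on entropy integrals and of Gin\'e and Zinn \cite{GZ} on random entropy. Entropy integrals for $L^q$ metrics with $q<2$ go back to Marcus and Pisier \cite{MP}. Han \cite[Theorem 2.1]{Han} treats bounded classes with polynomial $L^q$ bracketing entropy, and proves matching lower bounds for set-structured classes.

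The worst-case question has been studied for classes of prescribed finite cardinality, with a variance bound and at least two envelope moments. Basu and Kuchibhotla \cite{BK} posed it in that form and sharpened \cite[Proposition B.1]{KP}. Chang \cite{Chang} then obtained matching upper and lower bounds in a wide range of parameters. These are single-scale results. Question (Q1) involves a whole entropy profile and allows infinite variance.

In another direction, Bednorz and Lata{\l}a \cite{BL} and Bednorz and Martynek \cite{BM} characterize the supremum of an individual Bernoulli or empirical process through optimal decompositions of the index set; see also \cite{Tal,LZ}. Those characterizations use the full geometry of the class and do not evaluate the worst case in (Q1). Our proofs do not use them.

\subsection{The Optimal Bound}

We treat each magnitude $b>0$ separately. Let $q=1+\kappa$, and let $\omega_q(b,x)$ be the largest value of $\EE\varphi_b(G)$ over random variables $G$ that lie between $0$ and the envelope and have $L^q$ norm at most $x$.

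\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Up to factors depending only on $q$, the largest possible value of $\EE\|\PP_n-P\|_\Fcal$ is
\[
\int_0^\infty\!\omega_q(b,\sigma)\wedge\inf_x\Bigl\{\frac{H(x)}n+\omega_q(b,x)\Bigr\}\dd b
+\int_0^\infty\! P(F>b)\wedge\inf_x\Bigl\{\frac{H(x)}n+\frac{x^q}{b^q}\Bigr\}\dd b .
\]
\end{theorem}

The first integral measures fluctuations of Gaussian type. The second measures how much of the envelope the class can collect by concentrating on the observed points. It does not involve the radius.

\section{New Empirical Process Tools}\label{sec:tools}

\subsection{Optimal Maximal Inequality with Expected \texorpdfstring{$L^q(\PP_n)$}{Lq} Covering Entropy}

Fix $n\ge1$, $p,q\in[1,\infty)$ and $\sigma>0$. Fix also a non-increasing function $H:(0,\infty)\to[1,\infty]$ and the tail function $S$ of an integrable nonnegative random variable.

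\begin{assumption}\label{ass}
The class $\Fcal$ has an envelope $F$ with $P(F>b)=S(b)$ for all $b\ge0$, and
\[
\sup_{f\in\Fcal}\|f\|_{L^p(P)}\le\sigma,\qquad
\EE\log\bigl(2\Ncal(x,\Fcal,L^q(\PP_n))\bigr)\le H(x)\quad\text{for all }x>0.
\]
\end{assumption}

The setting of \cite{DLX} is $p=q=1+\kappa\in(1,2]$. Define
\begin{equation}\label{eq:omega}
\omega_q(b,x)=\sup\{\EE\varphi_b(G):\ 0\le G\le F,\ \EE G^q\le x^q\},
\end{equation}
where the supremum is over all joint laws of $(F,G)$ in which $F$ has tail $S$. Put
\begin{align*}
\psi_1(b)&=\omega_p(b,\sigma)\wedge\inf_{x>0}\{H(x)/n+\omega_q(b,x)\},\\
\psi_2(b)&=S(b)\wedge\inf_{x>0}\{H(x)/n+(x/b)^q\},\\
\Psi(H)&=\int_0^\infty\{\psi_1(b)+\psi_2(b)\}\dd b.
\end{align*}
Both $\psi_1$ and $\psi_2$ are non-increasing and at most $1$. For $\epsilon\ge0$, write $H_\epsilon(x)=H(x\vee\epsilon)$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass},
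\[
\EE\|\PP_n-P\|_\Fcal\le C\inf_{\epsilon\ge0}\{\epsilon+\Psi(H_\epsilon)\}\le C\,\Psi(H).
\]
\end{theorem}

Let $\Wcal$ be the supremum of $\EE\|\PP_n-P\|_\Fcal$ over all probability spaces and classes that satisfy Assumption~\ref{ass}. By definition, $\Wcal$ is the smallest valid bound that uses only $(n,p,q,\sigma,H,S)$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $q>1$ and $p\in\{q,2\}$. For all $n$, $\sigma$, $H$ and $S$ as above,
\[
c\,(1-1/q)^2\,\Psi(H)\le\Wcal\le C\,\Psi(H).
\]
The lower bound is attained by finite classes.
\end{theorem}

The function $\omega_q$ can be read off from the law of the envelope.

\begin{proposition}[Evaluation of $\omega_q$]\label{prop:omega}
If $1\le q\le2$, then
\begin{equation}\label{eq:dual}
\frac{x^q}{b^q}\ \wedge\ \EE\varphi_b(F)\ \wedge\ \inf_{M>0}\Bigl\{\frac{M^{2-q}x^q}{b^2}+\EE[\varphi_b(F)\II(F>M)]\Bigr\}
\end{equation}
lies between $\omega_q(b,x)$ and $2\omega_q(b,x)$. If $q\ge2$, then $\omega_q(b,x)=b^{-2}\EE(F\wedge a)^2$, where $a$ is the largest number in $(0,b]$ with $\|F\wedge a\|_q\le x$.
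\end{proposition}

In \eqref{eq:dual} the truncation level may change with $b$ and $x$. Freezing it gives back \eqref{eq:DLX}.

\begin{corollary}\label{cor:DLX}
If $p=q=1+\kappa$ with $0\le\kappa\le1$, then $\inf_{\epsilon\ge0}\{\epsilon+\Psi(H_\epsilon)\}\le C\Bcal$.
\end{corollary}

\begin{remark}[Interpretation of Theorem~\ref{thm:lower}]
Optimality refers to the inputs in Assumption~\ref{ass}. A class with more structure can have a smaller supremum. For example, a bound on $\log|\Fcal|$ is stronger than the same bound on the expected empirical entropy, and it permits the logarithmic gains found in \cite{BK,Chang}. For $q=1$ we claim only the upper bound.
\end{remark}

\subsection{Maximal Inequality with Weighted \texorpdfstring{$L^\infty$}{L-infinity} Covering Entropy}

Let $w>0$ be a weight function, and set $\|f\|_{w,n}=\max_{i\le n}|f(X_i)|w(X_i)$. Let $Q(t)=\inf\{z:P(1/w>z)\le t\}$. With $\Fcal_0=\Fcal\cup\{0\}$, define
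\[
h_P(x)=1\wedge\frac{\log\Ncal(x,\Fcal_0,L^{1+\kappa}(P))}n,\qquad
h_w(y)=1\wedge\frac{\EE\log\Ncal(y,\Fcal_0,\|\cdot\|_{w,n})}n .
\]

\begin{theorem}\label{thm:weighted}
Let $0<\kappa\le1$. If $\|f\|_{L^{1+\kappa}(P)}\le\sigma$ and $|f|\le R/w$ for every $f\in\Fcal$, then
\[
\EE\|\PP_n-P\|_\Fcal\le\frac C\kappa\int_0^\sigma h_P(x)^{\frac{\kappa}{1+\kappa}}\dd x
+C\int_0^R\int_0^{h_w(y)}Q(t)\dd t\dd y .
\]
\end{theorem}

\begin{remark}[Comparison with Theorem 3.6 of Ding, Li and Xue]
That theorem assumes $1/w\in L^m(P)$ with $m\wedge2=1+\kappa$. The weak moment condition $Q(t)\le At^{-1/m}$ already bounds our double integral by $(2A/\kappa)\int_0^Rh_w^{1-1/m}$. With $A=\|1/w\|_{L^m(P)}$, this is at most a constant times their second term. Their first term is a weighted geometric mean of an $L^{1+\kappa}(P)$ entropy integral and a weighted uniform one. Our first integral is bounded by each of the two, because $\|f\|_{L^{1+\kappa}(P)}\le\|1/w\|_{L^{1+\kappa}(P)}\sup|fw|$. Their theorem therefore follows with a universal constant. Since $h_P,h_w\le1$, our bound stays finite however fast the entropies grow.
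\end{remark}

\subsection{Proof Sketch for Theorems \ref{thm:upper} and \ref{thm:lower}}

\paragraph*{Step 1. Chaining over magnitudes.}
We index the chain by $b\in\DD$ and clip each link at a multiple of $b$ (Lemma~\ref{lem:chain}). This is a version of Talagrand's chaining with a family of truncated distances \cite[Chapter 9]{Tal}, and it is related to Ossiander's adaptive truncation \cite{Oss}. We claim no novelty for this step.

\paragraph*{Step 2. Passing from the empirical radius to the population radius.}
The usual contraction argument needs a single uniform bound $M$. We instead compare empirical and true exceedance frequencies at each height (Lemma~\ref{lem:transfer}), using the ghost sample of Vapnik and Chervonenkis \cite{VC} with a margin, as in \cite{Bar}. Summed over all heights, the comparison costs only a constant times $\int\psi_2$.

\paragraph*{Step 3. Realizing all scales in one class.}
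At a single magnitude, $b\psi_1(b)$ is attained by a cube of signs, and $b\psi_2(b)$ by functions with very small supports. The difficulty is to add the scales while they share one envelope, one radius and one entropy profile. We thin the scales and stack the remaining pieces under the envelope. For the first integral, scales that compete for the same $L^q$ resolution are merged, and the loss is charged to the second integral.

\section{Phase Transitions for Heavy-Tailed Empirical Processes}\label{sec:phase}

Let $p=q=1+\kappa\in(1,2]$, $m\in(q,\infty]$, $\gamma>0$, $0<\sigma\le1$ and $1\le D\le n$. Take
\begin{equation}\label{eq:poly}
H(x)=D\,(1\wedge x)^{-\gamma},\qquad F\overset{d}{=}U^{-1/m},\quad U\text{ uniform on }(0,1).
\end{equation}
The case $m=\infty$ is that of classes bounded by $1$. Write $\tn=n/D$ and
\[
\theta=\frac{1/2-1/m}{1/q-1/m},\qquad \beta=\frac{1-1/m}{1+\gamma(1/q-1/m)} .
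\]

\begin{theorem}\label{thm:phase}
Under \eqref{eq:poly}, with constants depending only on $(q,m,\gamma)$,
\[
\Wcal\asymp\tn^{-1/\gamma}+\tn^{-\beta}+\II(\gamma<2\theta)\,\sigma^{\theta-\gamma/2}\,\tn^{-1/2},
\]
except that the upper bound carries an extra factor $\log(e\tn)$ when $m=2$ or $\gamma\in\{2\theta,\,q/(q-1)\}$.
\end{theorem}

For fixed $\sigma$, the rate is $\tn^{-\alpha}$ with $\alpha=\min\{1/2,\beta,1/\gamma\}$. The transitions are at $\gamma=2\theta$ and $\gamma=q/(q-1)$; see Table~\ref{tab}. The first regime is absent when $m\le2$, and the second is absent when $q=2$.

\begin{table}[ht]
\centering
\caption{Regimes at a fixed radius. The last three columns take $q=3/2$ and $m=3$.}\label{tab}
\smallskip
\begin{tabular}{lcc|ccc}
\hline
Regime & Range & $\alpha$ & $\gamma$ & Exponent from \eqref{eq:DLX} & Exact\\ \hline
Gaussian & $\gamma<2\theta$ & $1/2$ & $1/2$ & $4/9$ & $1/2$\\
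Envelope & $2\theta<\gamma<q/(q-1)$ & $\beta$ & $2$ & $4/11$ & $2/5$\\
Entropy & $\gamma>q/(q-1)$ & $1/\gamma$ & $4$ & $4/19$ & $1/4$\\ \hline
\end{tabular}
\end{table}

\begin{proposition}[Polynomial improvement]\label{prop:gap}
Let $q<2$ and fix $\sigma$. With the inputs \eqref{eq:poly}, and a constant depending on $(q,m,\gamma,\sigma)$,
\[
\Bcal\gtrsim\tn^{-\alpha_0},\qquad \alpha_0=\frac{1-1/m}{(\gamma\vee q)(1-1/m)+2-q}.
\]
We have $\alpha>\alpha_0$ if $\gamma>q$, and also if $\gamma<q$ and $m<\infty$.
\end{proposition}

\begin{remark}[The square-integrable case]
There can be a polynomial gain at $\kappa=1$ too. Keep $H$ as in \eqref{eq:poly} with $\gamma>2$, and let $F$ be the indicator of a set of probability $\delta$. Both $\psi_1(b)$ and $\psi_2(b)$ are at most $\delta(1\wedge b^{-2})$. For $b\le\sqrt{\tn}$ they are also at most $2(\tn b^\gamma)^{-2/(2+\gamma)}$, by \eqref{eq:power} below. Hence $\Psi(H)\lesssim_\gamma\delta^{1/2-1/\gamma}\tn^{-1/\gamma}$. In \eqref{eq:DLX}, the cutoff and the entropy integral alone give $\Bcal\gtrsim_\gamma\tn^{-1/\gamma}$ for every $\delta$.
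\end{remark}

\section{Conclusion}\label{sec:conclusion}

For each $\kappa>0$, the integral $\Psi$ is, up to a constant, the best bound on an expected supremum that can be deduced from the radius, the expected $L^{1+\kappa}(\PP_n)$ entropy and the law of the envelope. Any further gain in order must use more information about the class. We have not determined the best dependence of the lower constant on $\kappa$ as $\kappa\downarrow0$, and we do not claim that Theorem~\ref{thm:weighted} is optimal for all of its inputs.

\newpage
\appendix
\renewcommand\thesection{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand\theequation{S\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

\section{Auxiliary Inequalities}

\subsection{Calculus Inequalities}

Sums over $a$ or $b$ run over $\DD$ unless another range is given. We have $\II(|y|>b)\le\varphi_b(y)$, $\varphi_b(y+z)\le2\varphi_b(y)+2\varphi_b(z)$ and $\int_0^\infty\varphi_b(y)\dd b=2|y|$. For non-increasing $\psi\ge0$,
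\begin{equation}\label{eq:dyadic}
\int_0^\infty\psi\le\sum_bb\,\psi(b)\le2\int_0^\infty\psi,\qquad\text{and so}\qquad\sum_bb\,\varphi_b(y)\le4|y|.
\end{equation}
If $A\ge0$ is non-increasing and $B\ge0$ is non-decreasing, then
\begin{equation}\label{eq:cross}
\inf_{x'}\{A(x')+B(x')\}\ge A(x)\wedge B(x)\quad\text{for every }x.
\end{equation}
The function $\omega_q$ is non-increasing in $b$ and non-decreasing in $x$. For $\lambda\ge1$,
\begin{equation}\label{eq:omegafacts}
\omega_q(b,\lambda x)\le\lambda^2\omega_q(b,x),\quad
\omega_q(b,x)\le(x/b)^{q\wedge2},\quad
\omega_q(b,x)\le\EE\varphi_b(F)=\omega_q(b,b).
\end{equation}
These follow by replacing $G$ with $G/\lambda$, from $\varphi_b(y)\le|y/b|^{q\wedge2}$, and by taking $G=F\wedge b$, respectively. In particular, $\omega_q(b,\cdot)$ is continuous and tends to $0$ at $0$.

\begin{lemma}\label{lem:calc}
Let $h$ and $\tau$ be non-increasing maps from $(0,\infty)$ to $[0,\infty]$. Let $Q:(0,1)\to(0,\infty)$ be measurable with $\tau(Q(t))\le t$. Then
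\[
\int_0^\infty1\wedge\inf_{y>0}\{h(y)+\tau(b/y)\}\dd b\le2\int_0^\infty\int_0^{1\wedge h(y)}Q(t)\dd t\dd y .
\]
\end{lemma}

\begin{proof}
If the integrand on the left exceeds $2t$, then $t<1$, and the choice $y=b/Q(t)$ shows that $h(b/Q(t))>t$. The set of such $b$ has Lebesgue measure at most $Q(t)\,\mathrm{Leb}\{h>t\}$. Integrate over $t$ and apply Tonelli's theorem.
\end{proof}

The next lemma is a standard regularization of sequences, of the kind used in \cite[Chapter 2]{Tal}.

\begin{lemma}\label{lem:select}
Let $B\subset\DD$ be finite, let $s_b>0$ for $b\in B$, and let $0<\eta\le1/2$. There is $B'\subset B$ with $\sum_{b\in B'}s_b\ge c\eta\sum_{b\in B}s_b$ such that, for all $b>b'$ in $B'$,
\[
b/b'\ge256,\qquad (b/b')^{-\eta}\le s_{b'}/s_b\le(b/b')^\eta .
\]
\end{lemma}

\begin{proof}
Index the terms by $j=\log_2b$. Call $j$ dominant if $s_l\le2^{\eta|l-j|}s_j$ for all $l$. Given $i$, let $j$ maximize $s_j2^{-\eta|i-j|}$. By the triangle inequality $j$ is dominant, and $s_i\le s_j2^{-\eta|i-j|}$. Summing over $i$ shows that the dominant indices carry at least a fraction $c\eta$ of the total. Among them, keep the residue class modulo $8$ with the largest sum.
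\end{proof}

\subsection{Chaining and Comparison of Radii}

Let $\Tcal$ be a finite class of integrable functions containing $0$. A \emph{system} is a family $\pi=(\pi_b)_{b\in\DD}$ of maps from $\Tcal$ into a countable class of functions. The maps may depend measurably on the sample. With $N_b=|\pi_b(\Tcal)|$, define two costs:
\begin{align*}
\Ccal(\pi)&=\EE\Bigl[\frac1n\sum_bb\log N_b+\max_{f\in\Tcal}\sum_bb\,\PP_n\varphi_b(f-\pi_bf)\Bigr],\\
\Ccal_0(\pi)&=\EE\Bigl[\frac1n\sum_bb\log N_b+\max_{f\in\Tcal}\sum_bb\,\PP_n(|f-\pi_bf|>b)\Bigr].
\end{align*}

\begin{lemma}\label{lem:chain}
Every system satisfies $\EE\|\PP_n-P\|_\Tcal\le50\,\Ccal(\pi)$.
\end{lemma}

\begin{proof}
Fix the sample, identify functions with vectors in $\mathbb R^n$, and let $\varepsilon$ be a vector of independent Rademacher signs. Take $b_0\in\DD$ with $b_0\ge\max_{f,i}|f_i|$, an integer $J\ge1$, and $b_j=2^{-j}b_0$. For $f\in\Tcal$ put $g_0=0$ and $g_j=\pi_{b_j}f$ for $1\le j\le J$. Let $d_j=\sum_i\varphi_{b_j}(f_i-g_{j,i})$. Let $\Delta_j$ be $g_j-g_{j-1}$ with each coordinate clipped to $[-3b_j,3b_j]$.

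Fix a coordinate $i$, and let $s\ge1$ be the first index with $|f_i-g_{s,i}|>b_s$. No clipping occurs in this coordinate for $j<s$. Hence
\[
\Bigl|f_i-\sum_{j=1}^J\Delta_{j,i}\Bigr|\le|f_i-g_{s-1,i}|+\sum_{j\ge s}3b_j\le8b_s .
\]
If there is no such index, the left side is at most $b_J$. Therefore
\[
\Bigl\|f-\sum_{j=1}^J\Delta_j\Bigr\|_1\le8\sum_{j=1}^Jb_jd_j+nb_J .
\]

Put $z_j=\Delta_j/(3b_j)$. Then $\|z_j\|_2^2=\sum_i\varphi_{3b_j}(g_{j,i}-g_{j-1,i})\le2(d_j+d_{j-1})$. As $f$ varies, $z_j$ takes at most $N_{b_j}N_{b_{j-1}}$ values. For each fixed $z$ we have $\EE_\varepsilon\exp(\langle\varepsilon,z\rangle-\|z\|_2^2/2)\le1$. By Jensen's inequality, the variable $\Lambda_j=\max_f\{\langle\varepsilon,z_j\rangle-\|z_j\|_2^2/2\}$ satisfies $\EE_\varepsilon\Lambda_j\le\log(N_{b_j}N_{b_{j-1}})$. For every $f$,
\[
\langle\varepsilon,f\rangle\le\sum_{j=1}^J3b_j(\Lambda_j+d_j+d_{j-1})+8\sum_{j=1}^Jb_jd_j+nb_J .
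\]
Take the maximum over $f$ and the expectation over $\varepsilon$. Then let $J\to\infty$ and $b_0\to\infty$, noting that $b_1d_0\le\|f\|_2^2/b_0$. This gives
\[
\EE_\varepsilon\max_f\langle\varepsilon,f\rangle\le\tfrac92\sum_bb\log N_b+\tfrac{25}2\,n\max_f\sum_bb\,\PP_n\varphi_b(f-\pi_bf).
\]
Since $0\in\Tcal$, inserting absolute values costs a factor $2$. Symmetrization costs another factor $2$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\pi$ be a system with $\Ccal_0(\pi)<\infty$. There are nonnegative functions $R_b(f)$ of the sample such that, almost surely, for all $b\in\DD$ and $f,g\in\Tcal$,
\[
\PP_n\varphi_b(f-g)\le C\,P\varphi_b(f-g)+R_b(f)+R_b(g),
\]
and $\EE\max_f\sum_bbR_b(f)\le C\,\Ccal_0(\pi)$.
\end{lemma}

\begin{proof}
Draw two independent samples $Z,Z'$ of size $n$, and let $\pi,\pi'$ be the system evaluated on them. Form $(X_i,X_i')$ by swapping $(Z_i,Z_i')$ or not, according to independent fair coins. Then $X$ and $X'$ are again independent samples from $P$.

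Fix $a\in\DD$ and put
\[
e_a(f)=\#\{i:|f-\pi_af|(Z_i)>a\}+\#\{i:|f-\pi_a'f|(Z_i')>a\}.
\]
Partition $\Tcal$ into at most $N_aN_a'$ cells according to $(\pi_af,\pi'_af)$. In each cell select a minimizer of $e_a$, and write $\bar f$ for the one selected in the cell of $f$. These choices depend only on $(Z,Z')$. We have $|f-\bar f|\le2a$ at all but at most $2e_a(f)$ of the $2n$ points.

For a function $h$, set
\[
\xi(h)=\sum_{i=1}^n\bigl\{\II(|h(X_i)|>5a)-2\II(|h(X_i')|>5a)\bigr\}.
\]
Given $(Z,Z')$, the summands are independent. Each is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, we get $\EE[e^{\xi(h)/3}\mid Z,Z']\le1$. Thus $\Xi_a=\max_{f,g}\xi(\bar f-\bar g)$, which is nonnegative, satisfies $\EE[\Xi_a\mid Z,Z']\le6\log(N_aN'_a)$.

Outside the exceptional points, $|f-g|$ and $|\bar f-\bar g|$ differ by at most $4a$. Hence
\[
\#\{i:|f-g|(X_i)>9a\}-2\#\{i:|f-g|(X'_i)>a\}\le\Xi_a+4e_a(f)+4e_a(g).
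\]
Condition on $X$ and put $r_a(f)=n^{-1}\EE[\Xi_a/2+4e_a(f)\mid X]$. We obtain
\begin{equation}\label{eq:levels}
\PP_n(|f-g|>9a)\le2P(|f-g|>a)+r_a(f)+r_a(g).
\end{equation}
By Jensen's inequality, $\EE\max_f\sum_aa\,r_a(f)\le8\,\Ccal_0(\pi)$.

Considering the largest $a$ that contributes to each sum gives
\[
\varphi_b(y)\le324\sum_{a\le b}\frac{a^2}{b^2}\II(|y|>9a),\qquad
\sum_{a\le b}\frac{a^2}{b^2}\II(|y|>a)\le\frac43\varphi_b(y).
\]
So \eqref{eq:levels} yields the first claim with $R_b(f)=324\sum_{a\le b}(a/b)^2r_a(f)$. The second follows from $\sum_bbR_b(f)=648\sum_aa\,r_a(f)$.
\end{proof}

\section{Proof of Results in Section \ref{sec:tools}}

\subsection{Proof of Theorem \ref{thm:upper}}

By monotone convergence, it suffices to treat a finite $\Tcal\subset\Fcal\cup\{0\}$ containing $0$. Fix $\epsilon\ge0$. In this proof, $\psi_1$ and $\psi_2$ are computed from $H_\epsilon$.

For $x$ with $H(x)<\infty$, take the first minimal $x$-net of $\Fcal$ in $L^q(\PP_n)$ in a fixed enumeration of the finite subsets of $\Fcal$. Let $\Pi_x$ fix $0$ and send every other $f\in\Tcal$ to a nearest point of that net. Then $\EE\log|\Pi_x(\Tcal)|\le H(x)$, and
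\begin{equation}\label{eq:net}
\max_f\PP_n(|f-\Pi_xf|>b)\le(x/b)^q,\qquad
\EE\max_f\PP_n\varphi_b(f-\Pi_xf)\le4\omega_q(b,x).
\end{equation}
The first bound is Markov's inequality. For the second, let $f^*$ attain the maximum and let $I$ be an independent uniform index in $\{1,\dots,n\}$. The pair consisting of $F(X_I)$ and $G=|f^*-\Pi_xf^*|(X_I)/2$ is allowed in \eqref{eq:omega}, and the left side equals $\EE\varphi_b(2G)$.

When $\epsilon>0$ and $\Pi_\epsilon$ is used, \eqref{eq:dyadic} also gives
\begin{equation}\label{eq:cut}
\max_f\sum_bb\,\PP_n\varphi_b(f-\Pi_\epsilon f)\le4\max_f\PP_n|f-\Pi_\epsilon f|\le4\epsilon .
\end{equation}

\textbf{Step 1.} Define a system $\pi$ as follows. If $\psi_2(b)=S(b)$, let $\pi_b\equiv0$; then $N_b=1$ and $\PP_n(|f|>b)\le\PP_n(F>b)$. Otherwise, choose $x$ with $H_\epsilon(x)/n+(x/b)^q\le2\psi_2(b)$, and let $\pi_b=\Pi_{x\vee\epsilon}$. Use \eqref{eq:net} at the scales where $x\ge\epsilon$, and \eqref{eq:cut} for all the scales with $x<\epsilon$ together. This gives
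\[
\Ccal_0(\pi)\le4\epsilon+2\sum_bb\,\psi_2(b)<\infty .
\]
Let $R_b$ be the functions supplied by Lemma~\ref{lem:transfer}.

\textbf{Step 2.} Define a second system $\tilde\pi$. If $\psi_1(b)=\omega_p(b,\sigma)$, let $\tilde\pi_b\equiv0$. At these scales, Lemma~\ref{lem:transfer} gives
\[
\PP_n\varphi_b(f)\le C\psi_1(b)+R_b(f)+R_b(0).
\]
Otherwise, choose $x$ with $H_\epsilon(x)/n+\omega_q(b,x)\le2\psi_1(b)$, and let $\tilde\pi_b=\Pi_{x\vee\epsilon}$. Using \eqref{eq:net} and \eqref{eq:cut} as before,
\[
\Ccal(\tilde\pi)\le4\epsilon+C\sum_bb\,\psi_1(b)+C\,\Ccal_0(\pi)\le C\{\epsilon+\Psi(H_\epsilon)\}.
\]
Lemma~\ref{lem:chain} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Only the lower bound remains. We first describe a way to stack scales, and then apply it to each of the two integrals.

\textbf{Step 1 (Stacking).} A \emph{piece} $(b,k,x,g)$ consists of three positive numbers and a random variable $g$, jointly distributed with $F$, such that
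\begin{equation}\label{eq:piece}
0\le g\le F\wedge b\wedge xk^{-1/q},\qquad\|g\|_q\le x,\qquad\EE g^2=kb^2,\qquad H(x)\ge nk .
\end{equation}
Suppose that the pieces $(b_j,k_j,x_j,g_j)$, $1\le j\le r$, satisfy, for some $L\ge1$,
\begin{gather}
b_{j+1}\le b_j/2,\qquad k_{j+1}\ge16k_j,\qquad\|g_{j+1}\|_2\le\|g_j\|_2/4,\label{eq:lac}\\
\textstyle\sum_{i\ge j}x_i\le L\max_{i\ge j}x_i\quad\text{for all }j.\label{eq:L}
\end{gather}
Condition \eqref{eq:lac} holds whenever $b_1>\dots>b_r$ are selected by Lemma~\ref{lem:select} with $s_b=bk_b$. Indeed, with $\lambda=b_j/b_{j+1}\ge256$, we then have $k_{j+1}/k_j\ge\lambda^{1/2}$ and $\EE g_{j+1}^2/\EE g_j^2\le\lambda^{-1/2}$.

Realize the $g_j$ on one space, conditionally independently given $F$. Add an independent uniform variable $V$ on $[0,1)$ and an independent Rademacher sign $\zeta$. Let $P$ be the law of $X=(F,g_1,\dots,g_r,V,\zeta)$. Set
\[
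G_j=\max_{i\ge j}g_i,\qquad G_{r+1}=0,\qquad h_j=G_j-G_{j+1}=(g_j-G_{j+1})_+ .
\]
Given finite sets $\Theta_j$ of functions of $(V,\zeta)$ bounded by $1$ in absolute value, define
\begin{equation}\label{eq:class}
\Fcal=\Bigl\{\frac1{16L}\sum_{j=1}^rh_j\vartheta_j:\ \vartheta_j\in\Theta_j\Bigr\}.
\end{equation}
Every $f\in\Fcal$ satisfies $|f|\le G_1/(16L)\le F$.

\begin{lemma}\label{lem:entropy}
Suppose that $h_j\Theta_j$ has at most $e^{\nu_j}$ distinct restrictions to the sample, where $\nu_j=\sum_{i\le n}\chi_j(X_i)$, $\chi_j\ge0$ and $P\chi_j\le k_j/20$. Then \eqref{eq:class} satisfies the entropy condition of Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
Fix $x>0$ and consider the decreasing events $E_j=\{\|G_j\|_{L^q(\PP_n)}>8Lx\}$. If the first $j$ summands of two members of $\Fcal$ agree on the sample, the members differ there by at most $G_{j+1}/(8L)$. Hence
\[
\log\Ncal(x,\Fcal,L^q(\PP_n))\le\sum_j\nu_j\II(E_j).
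\]
Let $j_0$ be the last index with $x_j\ge x$, or $0$ if there is none. If $j_0\ge1$, then
\[
\sum_{j\le j_0}\EE\nu_j\le nk_{j_0}/10\le H(x_{j_0})/10\le H(x)/10 .
\]

For $j>j_0$, conditions \eqref{eq:piece}--\eqref{eq:L} give $G_j\le xk_j^{-1/q}$ and $\|G_j\|_q\le Lx$. Thus $Z=k_j\sum_i(G_j(X_i)/x)^q$ is a sum of independent variables with values in $[0,1]$. With $y_j=nk_j(8L)^q$, we have $E_j=\{Z>y_j\}$, $\EE Z\le y_j/8$ and $nk_j\le y_j/8$. Bounding the $i$th summand of $Z$ by $1$ and using independence,
\[
\EE[\nu_j\II(E_j)]\le e^{-y_j}\sum_i\EE[\chi_j(X_i)e^Z]
\le\frac{nk_j}{20}\,e^{1+(e-1)y_j/8-y_j}\le\frac{y_je^{-y_j/2}}{20}.
\]
The intervals $(y_j/2,y_j]$ are disjoint, so $\sum_jy_je^{-y_j/2}\le2\int_0^\infty e^{-y/2}\dd y=4$. Altogether, $\EE\log(2\Ncal)\le\log2+\frac15+H(x)/10\le H(x)$, because $H\ge1$.
\end{proof}

\textbf{Step 2 (The second integral).} Let $B\subset\DD$ be a finite set on which $\psi_2>0$. For $b\in B$, put $k_b=\psi_2(b)/2$ and $x_b=bk_b^{1/q}$. Let $g_b=b\,\II(A_b)$, where $A_b\subset\{F>b\}$ is an event of probability $k_b$, obtained with extra randomization if necessary. Since $2k_b\le H(x_b)/n+k_b$, this defines a piece.

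Apply Lemma~\ref{lem:select} with $s_b=bk_b$ and $\eta=(q-1)/(2q)$. Number the selected pieces so that $b_1>\dots>b_r$. Since $x_b^q=b^{q-1}s_b$,
\[
(x_{j+1}/x_j)^q\le(b_j/b_{j+1})^{\eta-(q-1)}\le2^{-q\eta}.
\]
So \eqref{eq:L} holds with $L=(1-2^{-\eta})^{-1}\le C/\eta$.

Divide $[0,1/20)$ into $K$ equal intervals. Let $\Theta_j$ consist of the indicators $\II(V\in I)$, where $I$ is a union of at most $n$ of these intervals. The function $h_j$ vanishes outside $A_j$ and is at least $b_j/2$ on $A_j$. Lemma~\ref{lem:entropy} therefore applies with $\chi_j=\II(A_j)\II(V<1/20)$.

Each $f\in\Fcal$ is bounded by $b_1$ and supported on a set of probability at most $rn/K$. As $K\to\infty$, the radius condition eventually holds and $\sup_fPf\to0$. Choosing $I$ to be the union of the occupied intervals gives
\[
\EE\max_f\PP_nf\ge\frac1{16L}\sum_j\frac{b_jk_j}{40}.
\]
Hence $\Wcal\ge c\eta^2\sum_{b\in B}b\,\psi_2(b)$. Exhausting the scales and using \eqref{eq:dyadic},
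\begin{equation}\label{eq:second}
\Wcal\ge c\,(1-1/q)^2\int_0^\infty\psi_2 .
\end{equation}

\textbf{Step 3 (Pieces for the first integral).} Now let $B\subset\DD$ be a finite set on which $\psi_1>0$, and put $k_b=\psi_1(b)/4$. We have $3k_b<\omega_p(b,\sigma)\le\omega_q(b,b)$. By continuity, there is $x_b>0$ with
\[
\omega_q(b,x_b)=3k_b .
\]
The definition of $\psi_1$ then gives $H(x_b)\ge nk_b$.

Choose $G$ with $0\le G\le F\wedge b$, $\|G\|_q\le x_b$ and $\EE G^2\ge2k_bb^2$. Let $a=x_bk_b^{-1/q}$. If $a<b$, then $q>2$ by \eqref{eq:omegafacts}, and
\[
\EE[G^2\II(G>a)]\le a^{2-q}x_b^q=k_ba^2\le k_bb^2 .
\]
So in all cases $\EE(G\wedge a)^2\ge k_bb^2$. Multiplying $G\wedge a$ by a constant in $(0,1]$, we obtain $g_b$ satisfying \eqref{eq:piece}.

We also have $\|g_b\|_p\le\sigma$. If $p=q$, this holds because $\omega_q(b,x_b)<\omega_q(b,\sigma)$ forces $x_b<\sigma$. If $p=2$, it holds because $k_b\le\omega_2(b,\sigma)\le\sigma^2/b^2$.

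\textbf{Step 4 (Merging competing scales).} Put all $b\in B$ with $\psi_1(b)<1/n$ into one exceptional group. Group the remaining scales according to $\lfloor\log_2x_b\rfloor$. We claim that, if $b\ge b'$ lie in the same group, then
\begin{equation}\label{eq:merge}
\EE\varphi_{b'}(g_b)\le12k_{b'},\qquad P(g_b>a)\le12\psi_2(a/2)\quad\text{for all real }a\ge b' .
\end{equation}
In either kind of group, $P(g_b>a)\le S(a)\wedge\EE\varphi_{b'}(g_b)$ for such $a$.

In the exceptional group, $H\ge1$ forces $\psi_1(b')=\omega_p(b',\sigma)$. Hence $\EE\varphi_{b'}(g_b)\le4k_{b'}<1/n$. The claim follows because $S(a)\wedge n^{-1}\le\psi_2(a)$.

In any other group, $x_b\le2x_{b'}$. Then \eqref{eq:omegafacts} gives $\EE\varphi_{b'}(g_b)\le12k_{b'}\le12H(x_{b'})/n$. By Markov's inequality and \eqref{eq:cross},
\[
P(g_b>a)\le S(a/2)\wedge\frac{12H(x_{b'})}n\wedge\Bigl(\frac{x_{b'}}{a/2}\Bigr)^q\le12\psi_2(a/2).
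\]
This proves \eqref{eq:merge}.

Let $B_1$ consist of the smallest scale of each group. For $b\in B$, let $b'\in B_1$ be the one in its group. Then
\[
k_bb^2=\EE(g_b\wedge b')^2+\int_{b'}^b2aP(g_b>a)\dd a\le12k_{b'}b'^2+24\int_0^ba\,\psi_2(a/2)\dd a .
\]
Divide by $b$ and sum over $B$. Since $\sum_{b\in\DD,\,b\ge a}a/b\le2$,
\begin{equation}\label{eq:merged}
\sum_{b\in B}bk_b\le24\sum_{b\in B_1}bk_b+96\int_0^\infty\psi_2 .
\end{equation}

\textbf{Step 5 (The first integral).} Let $Y$ be a sum of independent symmetric variables bounded by $b$, with $\EE Y^2=s^2$. Then $\EE Y^4\le3s^4+b^2s^2$, and H\"older's inequality gives
\begin{equation}\label{eq:fourth}
\EE|Y|\ge s^2/\sqrt{3s^2+b^2}.
\end{equation}
The singleton class $\{\zeta g_b\}$ satisfies Assumption~\ref{ass}. By \eqref{eq:fourth} with $s^2=nk_bb^2$,
\begin{equation}\label{eq:single}
bk_b\le8\Wcal\quad\text{whenever }nk_b<20 .
\end{equation}

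Remove from $B_1$ the representative of the exceptional group, if there is one. Apply Lemma~\ref{lem:select} to the rest, with $s_b=bk_b$ and $\eta=1/2$. All selected scales have $nk_b\ge1/4$. By \eqref{eq:lac}, at most two of them have $nk_b<20$; remove these as well. Call the remaining scales $b_1>\dots>b_r$. By \eqref{eq:single},
\begin{equation}\label{eq:thin}
\sum_{b\in B_1}bk_b\le C\Wcal+C\sum_{j=1}^rb_jk_j .
\end{equation}
Suppose $r\ge1$. The $x_j$ lie in distinct dyadic intervals, so \eqref{eq:L} holds with $L=3$.

Divide $[0,1)$ into $m_j=\lfloor nk_j/20\rfloor\ge nk_j/40$ equal intervals $I_{jl}$, and take
\[
\Theta_j=\Bigl\{\zeta\sum_{l\le m_j}t_l\,\II(V\in I_{jl}):\ t\in\{-1,1\}^{m_j}\Bigr\}.
\]
Lemma~\ref{lem:entropy} applies with $\chi_j\equiv k_j/20$. Also $\|G_1\|_p\le3\sigma$, by \eqref{eq:L} if $p=q$ and by \eqref{eq:lac} if $p=2$. So the class \eqref{eq:class} satisfies Assumption~\ref{ass}. Its members have mean zero, and
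\[
n\max_f\PP_nf=\frac1{48}\sum_{j=1}^r\sum_{l\le m_j}\Bigl|\sum_{i=1}^n\zeta_ih_j(X_i)\II(V_i\in I_{jl})\Bigr| .
\]
We have $h_j\le b_j$ and $\|h_j\|_2\ge\|g_j\|_2-\sum_{i>j}\|g_i\|_2\ge\frac23\|g_j\|_2$. Each inner sum thus has variance $nPh_j^2/m_j\ge b_j^2$. By \eqref{eq:fourth}, its expected absolute value is at least $b_j/2$. Hence $\Wcal\ge c\sum_jb_jk_j$, which is trivially true when $r=0$.

Combine this with \eqref{eq:merged} and \eqref{eq:thin}, and exhaust the scales. We get $\int\psi_1\le C\Wcal+C\int\psi_2$. Together with \eqref{eq:second}, this proves the theorem. All classes used were finite.\qed

\subsection{Proof of Proposition \ref{prop:omega}}

Let $q\le2$. For $0\le G\le F$,
\[
\varphi_b(G)\le M^{2-q}G^q/b^2+\varphi_b(F)\II(F>M).
\]
With \eqref{eq:omegafacts}, this shows that \eqref{eq:dual} is at least $\omega_q(b,x)$.

For the other direction, if $\|F\wedge b\|_q\le x$, then $\omega_q(b,x)=\EE\varphi_b(F)$. Otherwise write $F=Q_F(U)$, with $Q_F$ non-increasing and $U$ uniform. Choose $s$ so that $G=(F\wedge b)\II(U\le s)$ has $\|G\|_q=x$, and put $M=Q_F(s)>0$. If $M\ge b$, then $(x/b)^q=s=\EE\varphi_b(G)$. If $M<b$, then $G\ge M$ on $\{U\le s\}$ and $\{F>M\}\subset\{U\le s\}$. Each of the two terms inside the infimum is then at most $\EE\varphi_b(G)$.

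Let $q\ge2$. The case $a=b$ is immediate. If $a<b$, then $\|F\wedge a\|_q=x$. The function $y^2-(2/q)a^{2-q}y^q$ attains its maximum on $[0,F]$ at $F\wedge a$. Taking expectations gives $\EE G^2\le\EE(F\wedge a)^2$ for every $G$ allowed in \eqref{eq:omega}, and $G=F\wedge a$ is allowed.\qed

\subsection{Proof of Corollary \ref{cor:DLX}}

Fix $M>0$ and $0<\epsilon<\sigma_0$, and compute $\psi_1,\psi_2$ from $H_\epsilon$. Put
\[
z(b)=1\wedge\inf_{x>0}\bigl\{H_\epsilon(x)\II(x<\sigma)/n+M^{2-q}x^q/b^2\bigr\}.
\]
Proposition~\ref{prop:omega} gives $\psi_1(b)\le z(b)+\EE[\varphi_b(F)\II(F>M)]$. For $b<M$ we have $(x/b)^q\le M^{2-q}x^q/b^2$, so $\psi_2(b)\le z(b)+H(\sigma)/n$. For $b\ge M$ we use $\psi_2\le S$. Apply Lemma~\ref{lem:calc} in the variable $y=M^{1-q/2}x^{q/2}$, with $\tau(u)=u^{-2}$ and $Q(t)=t^{-1/2}$. This yields
\[
\Psi(H_\epsilon)\le8\sqrt{\frac{M^{1-\kappa}}n}\int_0^\sigma\sqrt{\frac{H(x\vee\epsilon)}{x^{1-\kappa}}}\dd x+\frac{MH(\sigma)}n+3\EE[F\II(F>M)] .
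\]
The part of the integral below $\epsilon/8$ is at most $C\int_{\epsilon/8}^{\epsilon/4}\sqrt{H(x)/x^{1-\kappa}}\dd x$. The part above $\sigma_0/2$ is at most $2\sqrt{\sigma^{1+\kappa}H(\sigma_0/4)}$. The middle part is at most the integral in \eqref{eq:DLX}.\qed

\subsection{Proof of Theorem \ref{thm:weighted}}

Again take a finite $\Tcal\subset\Fcal_0$ containing $0$. At each scale, let $\pi_b$ be either the zero map or the projection onto a minimal $y$-net of $\Fcal_0$ for $\|\cdot\|_{w,n}$. In the second case, $\PP_n(|f-\pi_bf|>b)\le\PP_n(1/w>b/y)$. Optimizing at each scale, with summable errors, gives for any $\delta>0$ a system with
\[
\Ccal_0(\pi)\le\delta+\sum_bb\Bigl[1\wedge\inf_y\{h_w(y)+P(1/w>b/y)\}\Bigr]\le\delta+4\int_0^R\int_0^{h_w(y)}Q(t)\dd t\dd y .
\]
The last step uses \eqref{eq:dyadic}, Lemma~\ref{lem:calc}, and $h_w(y)=0$ for $y\ge R$. We may assume that the right side is finite. Let $R_b$ be given by Lemma~\ref{lem:transfer}.

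A minimal $x$-net of $\Fcal_0$ in $L^{1+\kappa}(P)$ divides $\Tcal$ into cells of diameter at most $2x$. Let $\tilde\pi_b$ send each cell to a member of that cell minimizing $R_b$. Then
\[
\PP_n\varphi_b(f-\tilde\pi_bf)\le C(x/b)^{1+\kappa}+2R_b(f).
\]
Optimize over $x$ at each scale, using the zero map when it is better. This gives
\[
\Ccal(\tilde\pi)\le\delta+C\sum_bb\Bigl[1\wedge\inf_x\{h_P(x)+(x/b)^{1+\kappa}\}\Bigr]+C\,\Ccal_0(\pi).
\]
Since $h_P(x)=0$ for $x\ge\sigma$, Lemma~\ref{lem:calc} with $Q(t)=t^{-1/(1+\kappa)}$ bounds the sum by $(C/\kappa)\int_0^\sigma h_P^{\kappa/(1+\kappa)}$. Apply Lemma~\ref{lem:chain} and let $\delta\downarrow0$.\qed

\section{Proof of Results in Section \ref{sec:phase}}

In this section, constants may depend on $(q,m,\gamma)$.

\subsection{Proof of Theorem \ref{thm:phase}}

By Theorem~\ref{thm:lower}, it suffices to evaluate $\Psi(H)$. Put
\[
t_*=\tn^{-1/(1+\gamma(1/q-1/m))},\qquad b_*=t_*^{-1/m},\qquad x_*=t_*^{1/q-1/m},\qquad b_0=\tn^{-1/\gamma}.
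\]
Then $b_0\le1\le b_*$, $b_*t_*=\tn^{-\beta}$, and $H(x_*)/n=(x_*/b_*)^q=x_*^{2\theta}/b_*^2=t_*$. Put also $b_\sigma=\sigma^{\theta+\gamma/2}\tn^{1/2}$ and $\rho(\sigma)=\sigma^{\theta-\gamma/2}\tn^{-1/2}$. At $\sigma=x_*$ these equal $b_*$ and $\tn^{-\beta}$, respectively.

\textbf{Upper bound.} For $b\le\tn^{1/q}$, the choice $x=(b^q/\tn)^{1/(q+\gamma)}\le1$ and \eqref{eq:omegafacts} give
\begin{equation}\label{eq:power}
\psi_1(b)\vee\psi_2(b)\le2(\tn b^\gamma)^{-q/(q+\gamma)} .
\end{equation}
The right side is a power of $b$ that equals $2$ at $b_0$ and $2t_*$ at $b_*$. Hence
\[
\int_0^{b_*}(\psi_1+\psi_2)\lesssim b_0+b_*t_*,
\]
with an extra logarithm when $\gamma=q/(q-1)$. Next, $\int_{b_*}^\infty\psi_2\le\int_{b_*}^\infty S\lesssim b_*t_*$.

If $m<2$, then $\psi_1(b)\le\EE\varphi_b(F)\lesssim b^{-m}$, so $\int_{b_*}^\infty\psi_1\lesssim b_*t_*$. If $m=2$, the same holds with an extra logarithm.

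Let $m>2$. As $\Psi$ is non-decreasing in $\sigma$, we may assume $\sigma\ge x_*$, so that $b_\sigma\ge b_*$. For $x\le1$, write $x=t^{1/q-1/m}$. Taking $M=t^{-1/m}$ in \eqref{eq:dual} gives $\omega_q(b,x)\lesssim x^{2\theta}/b^2$. Thus $\int_{b_\sigma}^\infty\psi_1\lesssim\sigma^{2\theta}/b_\sigma=\rho(\sigma)$. On $[b_*,b_\sigma]$, choose $x=(b^2/\tn)^{1/(2\theta+\gamma)}\le\sigma$. Then $b\psi_1(b)\lesssim bx^{-\gamma}/\tn$, which is a power of $b$ with endpoint values $\tn^{-\beta}$ and $\rho(\sigma)$. Therefore
\[
\int_{b_*}^\infty\psi_1\lesssim\tn^{-\beta}+\rho(\sigma),
\]
with an extra logarithm when $\gamma=2\theta$. If $\gamma\ge2\theta$, then $\rho(\sigma)\le\rho(x_*)=\tn^{-\beta}$.

\textbf{Lower bound.} By \eqref{eq:cross} with $x=b_0$, we have $\psi_2=1$ on $(0,b_0)$. With $x=x_*$, we have $\psi_2\ge t_*$ on $(0,b_*)$. This gives the first two terms.

Let $\gamma<2\theta$. If $\sigma<x_*$, then $\rho(\sigma)\le\tn^{-\beta}$. Otherwise write $\sigma=t^{1/q-1/m}$ and take $G=t^{-1/m}\II(U\le t)$. Then $G\le F\wedge b_\sigma$, $\|G\|_q=\sigma$ and $\EE G^2=\sigma^{2\theta}$. So
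\[
\omega_q(b_\sigma,\sigma)\ge\sigma^{2\theta}/b_\sigma^2=H(\sigma)/n .
\]
By \eqref{eq:cross}, $\int\psi_1\ge b_\sigma\psi_1(b_\sigma)\ge\rho(\sigma)$.\qed

\subsection{Proof of Proposition \ref{prop:gap}}

Here constants may also depend on $\sigma$. Put $A=(M^{2-q}/\tn)^{1/2}$. The first line of \eqref{eq:DLX} is at least a constant times $A+\epsilon+A\epsilon^{(q-\gamma)/2}$. Minimizing over $\epsilon$ gives
\[
\Bcal\gtrsim\inf_{M>0}\Bigl\{(M^{2-q}/\tn)^{1/((\gamma\vee q)+2-q)}+\EE[F\II(F>M)]\Bigr\}.
\]
The last term is at least $1$ for $M<1$. For $M\ge1$ and $m<\infty$ it is at least $M^{1-m}$, and balancing the two terms gives $\tn^{-\alpha_0}$. For $m=\infty$, the choice $M=1$ is optimal and gives the same formula.

The exponents $\alpha_0$ and $\beta$ have the same numerator. The denominator of $\alpha_0$ exceeds that of $\beta$ by $(1-\gamma/q)(1-q/m)$ when $\gamma<q$, and by $(\gamma/q-1)(q-1)$ when $\gamma>q$. Both differences are positive. Since $q<2$, we always have $\alpha_0<1/\gamma$. Finally, the denominator of $\alpha_0$ is at least $2-q/m$, with strict inequality when $\gamma>q$. Hence $\alpha_0<1/2$ if $\gamma>q$ or $m<\infty$.\qed

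\end{document}
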